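# Strategic Communication over a Cascade with Decoder Side Information or a Secret Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder describes an i.i.d. source to a Bayesian decoder through a chain of rate-limited relays that have no observations of their own. The agents have different costs and commit to their strategies in turn. Suppose the decoder has private side information that is not independent of the source, however weak the dependence. For finite alphabets, any number of relays, all positive rates and Lebesgue-almost all cost functions, we give a single-letter formula for the encoder's optimal long-run cost. Each relay contributes just one incentive constraint: it must do at least as well as under silence. The proof constructs a code such that, under every garbling of the message, the decoder's beliefs about the source symbols are asymptotically either those intended by the encoder or those it held without the message. The same formula holds without side information if the encoder and decoder share $\log n+\omega(1)$ secret bits, where $n$ is the block length. For one relay, no side information, a decoder with unique best responses, and under a strict feasibility condition, we obtain a second formula for key lengths that tend to infinity but are at most $\log n-\omega(1)$. An example separates the two formulas, so the threshold $\log n$ is sharp.

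## I. Introduction

Bou Rouphael and Le Treust [1] introduced a cascade version of Bayesian persuasion [2] with rate constraints. The encoder commits to a code, a relay commits to a way of processing the encoder's message, and the decoder responds optimally. They ask for the limit of the encoder's optimal cost. They state single-letter expressions when a link is unconstrained or two neighbouring agents have the same cost, and leave the general case open.

Without a relay, the problem was solved by Le Treust and Tomala, both without [3] and with [4] side information at the decoder. For one source symbol and unconstrained links, Arieli, Babichenko and Sandomirskiy [5] showed that a single mediator restricts the sender to beliefs that the mediator does not wish to pool. With several mediators, their characterization is a recursion over sets of belief distributions. In the block problem, a relay may pool exponentially many messages with arbitrary weights, chosen after it has inspected the codebook.

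We solve the block problem when the decoder knows something that the relays do not.

- **Theorem 1** shows that a suitable Wyner–Ziv code [6] is *all-or-nothing* under all garblings simultaneously. A relay can control the probability that the description gets through, but cannot otherwise shape the decoder's beliefs about individual symbols.
- **Theorem 2** is the main result. With any informative side information, or with $\log n+\omega(1)$ key bits, the optimal cost is the point-to-point cost with one participation constraint per relay. Each relay is thus reduced to a veto. For finite action sets, this holds for almost all costs, all positive rates and any number of relays.
- **Theorem 3** treats shorter keys, for one relay, no side information and a decoder with unique best responses. Under a strict feasibility condition, a key whose length tends to infinity, but is at most $\log n-\omega(1)$, leaves the relay exactly the power to pool independent codewords.

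We do not determine the value when there is no side information and the key length is bounded, which includes the exact setting of [1]. For that case we obtain only lower bounds. Section VI shows that the value can be discontinuous there.

Several earlier ideas are related to Theorem 1. Non-malleable codes [7] give a similar alternative for a prescribed decoder and a restricted class of tampering functions. Keys of order $\log n$ bits appear in coding against adversarial errors [8], and secret sharing appears in persuasion with several receivers [9]. Here the decoder cannot be instructed to reject a corrupted message, so its posterior has to be controlled. All-or-nothing transitions are known in Bayesian estimation for a fixed prior, away from a critical signal strength [10]. We need uniformity over all priors that a relay can induce, including critical ones. Our tools are the likelihood encoder [11], soft covering [12], Marton's coupling [13] and Birgé's approximation of monotone distributions [14].

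### A. Notations

Logarithms are in base two, $[N]=\{1,\dots,N\}$, and $\Delta(\mathcal X)$ is the set of probability distributions on $\mathcal X$. The norm $\|\cdot\|$ is the $\ell_1$ norm. For sequences of beliefs $\beta,\beta'\in\Delta(\mathcal U)^n$, let $d(\beta,\beta')=\frac1n\sum_t\|\beta_t-\beta'_t\|$. The information density under a law $Q$ is $\imath(a;y)=\log\frac{Q(y|a)}{Q(y)}$. A *garbling* of $M$ is the output of any channel with a finite output alphabet whose only input is $M$.

## II. System Model

The pairs $(U_t,Z_t)$ are i.i.d. with law $P_{UZ}$ on finite alphabets, and both marginals have full support. The key $K$ is uniform on $\{0,1\}^{\kappa_n}$ and independent of these pairs. We allow $\kappa_n=0$ and constant $Z$.

There are $r\ge1$ relays and $r+1$ links with rates $R_j>0$. Put $\mathcal M_j=[2^{\lfloor nR_j\rfloor}]$ and $R=\min_jR_j$. The action set $\mathcal V$ is finite or, more generally, compact metric.

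**Definition 1.** The strategies of the encoder, of relay $j\in[r]$ and of the decoder are kernels
$$
\begin{aligned}
\sigma&:\mathcal U^n\times\{0,1\}^{\kappa_n}\to\Delta(\mathcal M_1),\\
\mu_j&:\mathcal M_j\to\Delta(\mathcal M_{j+1}),\\
\tau&:\mathcal M_{r+1}\times\mathcal Z^n\times\{0,1\}^{\kappa_n}\to\Delta(\mathcal V^n).
\end{aligned}
$$

**Definition 2.** The encoder, the relays and the decoder have continuous costs $c_0$, $c_1,\dots,c_r$ and $c_d$ on $\mathcal U\times\mathcal V$. Their long-run costs are
$$
c_j^n=\mathbb E\Big[\frac1n\sum_{t=1}^n c_j(U_t,V_t)\Big].
$$
For a belief $p$, write $c_j(p,v)=\sum_up(u)c_j(u,v)$. A *best response* at $p$ is a minimizer of $c_d(p,\cdot)$.

The order of play is as follows.

- The encoder announces $\sigma$.
- Relays $1,\dots,r$ announce their kernels in turn.
- The decoder chooses $\tau$.
- The source, side information and key are drawn, and the kernels are applied.

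**Definition 3.** Let $\mathbb A(\sigma)$ be the set of subgame perfect outcomes $(\mu_1,\dots,\mu_r,\tau)$ after $\sigma$. Define
$$
\underline\Gamma^n=\inf_\sigma\inf_{\mathbb A(\sigma)}c_0^n,\qquad
\overline\Gamma^n=\inf_\sigma\sup_{\mathbb A(\sigma)}c_0^n.
$$

**Remark 1.** A finite-horizon game of perfect information with compact action sets and continuous payoffs has a subgame perfect equilibrium [15], so $\mathbb A(\sigma)$ is nonempty. Every equilibrium selection, including the one in [1], gives a value between $\underline\Gamma^n$ and $\overline\Gamma^n$.

Write $Y=(Z^n,K)$ for the decoder's private observation and $O$ for the message it receives. Its beliefs are
$$
\beta_t=\mathbb P(U_t\in\cdot\mid O,Y).
$$
The strategy $\tau$ is optimal exactly when each $V_t$ is almost surely a best response at $\beta_t$. Moreover, $c_j^n=\mathbb E[\frac1n\sum_tc_j(\beta_t,V_t)]$.

## III. All-or-Nothing Wyner–Ziv Coding

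Fix a finite auxiliary variable $W$, with joint law $Q=P_{UZ}Q_{W|U}$. For a sequence $W^n$, define the uninformed and informed beliefs
$$
\beta^0_t=P_{U|Z}(\cdot|Z_t),\qquad \beta^1_t=Q_{U|WZ}(\cdot|W_t,Z_t).
$$
Set $\beta_t^1=\beta_t^0$ if $Q(W_t,Z_t)=0$.

**Theorem 1.** *Let $R>I(U;W|Z)$ and $N=2^{\lfloor nR\rfloor}$. Assume one of the following:*

- *(A) there are $z,w,w'$ with $0<Q(z|w)<Q(z|w')$;*
- *(B) $Z$ is independent of $U$, and $\kappa_n-\log n\to\infty$.*

*Then there are $\varepsilon_n\to0$ and encoders drawing $(M,W^n)\in[N]\times\mathcal W^n$ from $(U^n,K)$ such that:*

1. *the expected distance from the joint type of $(W^n,Z^n)$ to $Q_{WZ}$ is at most $\varepsilon_n$;*
2. *if $O=M$, then $\mathbb E\,d(\beta,\beta^1)\le\varepsilon_n$;*
3. *for every garbling $O$ of $M$,*
$$
\mathbb E\min\{d(\beta,\beta^0),\,d(\beta,\beta^1)\}\le\varepsilon_n. \tag{1}
$$

### A. Three Lemmas

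**Lemma 1.** *For two laws $P,P'$ of a pair $(A,Y)$ on finite sets,*
$$
\mathbb E_P\|P_{A|Y}(\cdot|Y)-P'_{A|Y}(\cdot|Y)\|\le2\|P-P'\|.
$$

*Proof.* The contribution of $y$ is at most $\|P(\cdot,y)-P'(\cdot,y)\|+|P(y)-P'(y)|$. Sum over $y$. ∎

**Lemma 2** (soft covering [12, Sec. VII]). *Let $Q_{AS}$ be a law on finite sets, and let $A_1,\dots,A_L$ be i.i.d. with law $Q_A$. For every $\theta$,*
$$
\mathbb E\Big\|\frac1L\sum_iQ_{S|A}(\cdot|A_i)-Q_S\Big\|
\le2Q\big(\imath(A;S)>\theta\big)+\sqrt{2^\theta/L}.
$$

The next lemma shows that a relay gains little by inspecting the codebook before choosing its pooling weights.

**Lemma 3.** *Let $N\ge2$. Let $\xi=(\xi_{m,b})_{m\in[N],b\in[B]}$ have independent, finitely valued entries whose laws depend only on $b$. Suppose that $F(\pi,\xi)$, defined for $\pi\in\Delta([N])$, satisfies:*

- *$F$ is unchanged when the same permutation is applied to $\pi$ and to the rows of $\xi$;*
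- *changing entry $(m,b)$ changes $F$ by at most $\Lambda\pi_m/B$;*
- *$|F(\pi,\xi)-F(\pi',\xi)|\le\Lambda\|\pi-\pi'\|$.*

*Then*
$$
\mathbb E\sup_\pi\big|F(\pi,\xi)-\mathbb EF(\pi,\xi)\big|\le\Lambda\,\psi\Big(\frac{\log N}{B}\Big),
$$
*where $\psi$ is a universal function with $\psi(x)\to0$ as $x\to0$.*

*Proof.* Fix $\epsilon\in(0,1)$. We first construct a net for the nonincreasing distributions, following [14]. Group the indices according to the intervals $[(1+\epsilon)^s,(1+\epsilon)^{s+1})$, and replace $\pi$ by its average on each group. A group $\{k,\dots,l\}$ has $l-k\le\epsilon k$, so its error is at most
$$
2(l-k)(\pi_k-\pi_l)\le2\epsilon\sum_{m=k}^{l-1}m(\pi_m-\pi_{m+1}).
$$
With $\pi_{N+1}=0$ we have $\sum_m m(\pi_m-\pi_{m+1})=1$. The total error is therefore at most $2\epsilon$.

The averaged distributions are nonincreasing and lie in the unit ball of a space of dimension $D\le1+\ln N/\ln(1+\epsilon)$. They contain an $\epsilon$-net of size at most $(3/\epsilon)^D$. We obtain a $3\epsilon$-net $\mathcal N$ of nonincreasing distributions with $\ln|\mathcal N|\le C_\epsilon\ln N$.

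Up to an error $6\Lambda\epsilon$, it now suffices to bound the expected maximum of
$$
e\big(F(a,\xi^\rho)-\mathbb EF(a,\xi)\big)
$$
over signs $e$, vectors $a\in\mathcal N$ and row permutations $\rho$. Choose a maximizer as a function of $\xi$. Condition on a value of $(e,a)$ having probability $p>0$, and let $\nu$ be the conditional law of $\xi^\rho$.

There are at most $N^s$ ways to select $s$ distinct rows in order. Hence, under $\nu$, the first $s$ rows have density at most $N^s/p$ with respect to their original law. Order the entries row by row. Let $d_{s,b}$ be the term for entry $(s,b)$ in the chain rule for the relative entropy, in nats, of $\nu$ with respect to the original law. With $d_s=\sum_bd_{s,b}$, we get
$$
d_1+\dots+d_s\le s\ln(N/p).
$$
Since $a$ is nonincreasing, summation by parts gives $\sum_sa_sd_s\le\ln(N/p)$.

As in [13], couple $\nu$ to the original product law by successive maximal couplings of the entries. By Pinsker's and Jensen's inequalities, entry $(s,b)$ differs with probability at most $\sqrt{d_{s,b}/2}$. Therefore
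$$
|\mathbb E_\nu F(a,\cdot)-\mathbb EF(a,\xi)|
\le\Lambda\sum_{s,b}\frac{a_s}B\sqrt{\frac{d_{s,b}}2}
\le\Lambda\sqrt{\frac{\ln(N/p)}{2B}}.
$$
The entropy of $(e,a)$ is at most $\ln(2|\mathcal N|)$. Averaging over $(e,a)$ bounds the expected supremum by
$$
\Lambda\Big(6\epsilon+\sqrt{\ln(2N|\mathcal N|)/(2B)}\Big).
$$
Optimizing over $\epsilon$ proves the lemma. ∎

### B. The Code

Write $S=(U^n,K)$. We define a description $A$ of $S$ and a bin size $B$. In both cases $W^n$ is generated from $U^n$ by the memoryless channel $Q_{W|U}$. We also write $Q$ for the resulting law of $(A,S,Y)$.

In case (A), ignore the key. Take $A=W^n$ and $B=2^{\lfloor nR'\rfloor}$, where
$$
\max\{0,I(U;W)-R\}<R'<I(W;Z).
$$

In case (B), choose integers $s_n\to\infty$ with $s_n\le\log n$ and $\ell=\lceil\log n\rceil+3s_n\le\kappa_n$. Let $G$ be a prefix of $K$ whose length $|G|$ is drawn independently and uniformly from $\{\ell-s_n+1,\dots,\ell\}$. Take $A=(W^n,G)$ and $B=2^{\ell-2s_n}$.

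In both cases, with convergence in probability in (3),
$$
(\log N)/B\to0, \tag{2}
$$
$$
\imath(A;S)-\log(NB)\to-\infty,\qquad \imath(A;Y)-\log B\to+\infty, \tag{3}
$$
$$
\mathbb E\sup_{x\in\mathbb R}Q\big(|\imath(A;Y)-x|\le\gamma\mid Y\big)\to0\quad\text{for every }\gamma>0. \tag{4}
$$

In case (A), (2) is immediate and (3) follows from the law of large numbers. Given $Z^n$, the terms $\imath(W_t;Z_t)$ are independent. Those with $Z_t=z$ are identically distributed and nonconstant, and their number tends to infinity. The central limit theorem gives (4).

In case (B), we have $B\ge n2^{s_n}$, $\imath(A;S)=\imath(W^n;U^n)+|G|$ and $\imath(A;Y)=|G|$. These give (2) and (3). The length $|G|$ is independent of $Y$, so the expression in (4) is at most $(2\gamma+1)/s_n$.

Draw a codebook $\xi=(A_{m,b})_{m\in[N],b\in[B]}$ with i.i.d. entries of law $Q_A$. For $\pi\in\Delta([N])$, define a law $P_\pi$ as follows. Draw $M\sim\pi$ and an independent uniform $b$. Put $J=(M,b)$, draw $(S,Y)\sim Q(\cdot|A_J)$, and let $W^n$ be the sequence contained in $A_J$. The *ideal law* is $P_\pi$ with $\pi$ uniform.

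The actual encoder draws $J$ from its ideal conditional law given $S$, as in [11]. The distance between the actual and ideal laws equals the distance between their $S$-marginals. Its expectation tends to zero by Lemma 2 and (3). Adjoining a garbling of $M$ does not change this distance.

### C. A Fixed Pooling

Let $F(\pi,\xi)$ be the left side of (1) under $P_\pi$, when the decoder observes only $Y$.

**Lemma 4.** $\sup_\pi\mathbb EF(\pi,\xi)\to0$.

*Proof.* Fix $\pi$ and $\delta\in(0,1/2)$. All probabilities in this proof include the codebook. Given $J$, the triple $(A_J,S,Y)$ has law $Q$ and is independent of the other codewords. The posterior probability of $i=(m,b)$ is
$$
p_i=\mathbb P(J=i\mid Y,\xi)\ \propto\ \pi_m2^{\imath(A_i;Y)}.
$$
Put $g_{i,t}=Q_{U|WZ}(\cdot|W_{i,t},Z_t)-\beta_t^0$. Then $|g_{i,t}|_2^2\le2$ and $\beta-\beta^0=\sum_ip_ig_i$. Write $\langle g,h\rangle=\frac1n\sum_tg_t\cdot h_t$.

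*Step 1: the posterior probability of the true index is near zero or one.* We have
$$
\log\frac{p_J}{1-p_J}=\imath(A_J;Y)-x,
$$
where $x\in[-\infty,\infty)$ depends only on $J$, $Y$ and the other codewords. Given these variables, $A_J$ has law $Q(\cdot|Y)$. By (4),
$$
\mathbb P(\delta<p_J\le1-\delta)\le\eta_n,
$$
where $\eta_n\to0$ does not depend on $\pi$.

*Step 2: distinct posterior samples are nearly orthogonal.* Draw $J'$ from $(p_i)$, independently of $J$ given $(Y,\xi)$. We claim that
$$
\mathbb E\big[\mathbf 1\{J'\ne J\}\langle g_J,g_{J'}\rangle^2\big]\le\frac{8+4|\mathcal Z|}{n}. \tag{5}
$$
Permute the coordinates of the single sequence $W_J^n$ by a permutation $\rho$ that is uniform within each class $T_z=\{t:Z_t=z\}$. This preserves its conditional law and all the weights $p_i$. It therefore preserves the joint law of $(J,J',Y,\xi)$. On $\{J'\ne J\}$, it leaves $g_{J'}$ unchanged.

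Fix $g=g_J$ and $h=g_{J'}$, and consider $\sum_tg_{\rho(t)}\cdot h_t$. Let $\Sigma_z$ be the empirical covariance matrix of $(g_t)_{t\in T_z}$, whose trace is at most $2$. If $n_z=|T_z|\ge2$, two distinct draws without replacement have cross-covariance $-\Sigma_z/(n_z-1)$. The variance contributed by $T_z$ is thus at most
$$
\frac{n_z}{n_z-1}\sum_{t\in T_z}h_t^\top\Sigma_zh_t\le8n_z.
$$
The total variance is at most $8n$. The mean has absolute value at most $\sqrt2\sum_z|\sum_{t\in T_z}g_t|_2$. Given $Z^n$, the vectors $g_{J,t}$ are independent and centered, so the expected square of this bound is at most $4|\mathcal Z|n$. This proves (5).

*Step 3: the two alternatives.* Let $E=\{\max_ip_i>1-\delta\}$, an event determined by $(Y,\xi)$. We always have $d(\beta,\beta^1)\le2(1-p_J)$. On $E$, the index $J$ is the maximizer with conditional probability at least $1-\delta$. Hence
$$
\mathbb E[\mathbf 1_E\,d(\beta,\beta^1)]\le4\delta.
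$$
On the complement, Step 1 gives
$$
\mathbb E\Big[\mathbf 1_{E^c}\sum_ip_i^2\Big]=\mathbb E[\mathbf 1_{E^c}\,p_J]\le\delta+\eta_n.
$$
By Cauchy–Schwarz,
$$
\frac{d(\beta,\beta^0)^2}{|\mathcal U|}\le2\sum_ip_i^2+\sum_{i\ne i'}p_ip_{i'}|\langle g_i,g_{i'}\rangle|.
$$
The last sum has expectation $O(n^{-1/2})$ by (5). Thus
$$
\limsup_n\sup_\pi\mathbb EF(\pi,\xi)\le4\delta+\sqrt{2|\mathcal U|\delta}.
$$
Let $\delta\to0$. ∎

### D. Proof of Theorem 1

By Lemma 1, and since $0\le d\le2$, the left side of (1) is a $3$-Lipschitz function of the law of $(U^n,W^n,Y,O)$. So is $\mathbb E\,d(\beta,\beta^1)$.

Changing $A_{m,b}$ changes $P_\pi$ by at most $2\pi_m/B$, and $\|P_\pi-P_{\pi'}\|\le\|\pi-\pi'\|$. Hence Lemma 3 applies to $F$ with $\Lambda=6$. Together with (2) and Lemma 4, it gives
$$
\mathbb E\sup_\pi F(\pi,\xi)\to0.
$$
For any garbling $O$, conditioning the ideal law on $O=o$ gives $P_{\pi_o}$, where $\pi_o$ is the conditional law of $M$. Under the ideal law, the left side of (1) is therefore at most $\sup_\pi F(\pi,\xi)$.

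When $O=M$, the distribution $\pi_o$ is a point mass. Then
$$
\mathbb E\Big[\frac{1-p_J}{p_J}\,\Big|\,A_J,Y\Big]\le B\,2^{-\imath(A_J;Y)}.
$$
By (3), $p_J\to1$ in probability. This gives assertion 2 under the ideal law, on average over codebooks. Under the same average $(W^n,Z^n)$ is i.i.d., which gives assertion 1.

Choose a codebook for which these three errors and the distance between the actual and ideal laws are all $o(1)$. The Lipschitz bounds transfer the assertions to the actual law, uniformly over garblings. ∎

## IV. Persuasion with Side Information or a Long Key

A *scheme* is a pair $(Q_{W|U},Q_{V|WZ})$, with $W$ finite, such that $V$ is almost surely a best response at $Q_{U|WZ}(\cdot|W,Z)$. Its *rate* is $I(U;W|Z)$. Schemes are mixed by including the mixing label in $W$, which averages their costs and rates.

We work under one of two assumptions.

- **(F)** The set $\mathcal V$ is finite, and the best response at each $P_{U|Z}(\cdot|z)$ is unique.
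- **(C)** The best response is unique at every belief.

Let $c_j^\varnothing$ be the cost of agent $j$ under the *silent* scheme, in which $W$ is constant. Define, with the infimum taken over schemes,
$$
\Gamma_{\rm veto}(R)=\inf\Big\{\mathbb E\,c_0(U,V):\ I(U;W|Z)\le R,\quad \mathbb E\,c_j(U,V)\le c_j^\varnothing\ \ \forall j\in[r]\Big\}. \tag{6}
$$
Call a scheme *strict* if all inequalities in (6) are strict and the best response is unique at each of its posteriors. Let $\Gamma_{\rm strict}(R)$ be the infimum over strict schemes, or $+\infty$ if there are none.

**Theorem 2.** *Suppose that $I(U;Z)>0$ or that $\kappa_n-\log n\to\infty$. Under (F) or (C),*
$$
\Gamma_{\rm veto}(R)\le\underline\Gamma^n\ \text{ for all }n,\qquad
\limsup_n\overline\Gamma^n\le\Gamma_{\rm strict}(R). \tag{7}
$$
*Moreover, for every $c_0$ and all positive rates,*
$$
\lim_n\underline\Gamma^n=\lim_n\overline\Gamma^n=\Gamma_{\rm veto}\big(\min_jR_j\big) \tag{8}
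$$
*in each of the following cases:*

- *(a) $\mathcal V$ is finite and $(c_1,\dots,c_r,c_d)$ lies outside a Lebesgue-null set determined by $P_{UZ}$, $\mathcal V$ and $r$;*
- *(b) (C) holds and some scheme, of any rate, has $\mathbb Ec_j<c_j^\varnothing$ for all $j\in[r]$.*

**Remark 2.** For finite $\mathcal V$, one can include the decoder's randomization in $W$ and merge the symbols that recommend the same map $\mathcal Z\to\mathcal V$. This preserves best responses and does not increase the rate. Thus (6) is a convex program with $|\mathcal W|=|\mathcal V|^{|\mathcal Z|}$. Its value does not depend on the order of the relays.

### A. Achievability of Theorem 2

Fix a strict scheme, with costs $c_j^Q$. If $I(U;Z)=0$, condition (B) of Theorem 1 holds.

If $I(U;Z)>0$, choose a small vector $h$ with $\sum_uh(u)=0$ and $\sum_uh(u)P(z|u)\ne0$ for some $z$. Mix in, with small weight, the scheme with two equiprobable symbols whose posteriors before observing $Z$ are $P_U\pm h$. These two symbols satisfy (A). Under (F) or (C) the mixture remains strict, and its costs change arbitrarily little.

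We may therefore use the encoder of Theorem 1. Its message fits on every link, and any choice of relay strategies makes $O$ a garbling of $M$.

The beliefs $\beta_t^0,\beta_t^1$ take finitely many values $q$, each with a unique best response $v(q)$. By compactness and continuity, for every $\zeta>0$ there is a constant $C$ such that
$$
|c_j(p,v)-c_j(q,v(q))|\le\zeta+C\|p-q\|
$$
whenever $v$ is a best response at $p$.

Put $\alpha=\mathbb P\big(d(\beta,\beta^1)\le d(\beta,\beta^0)\big)$. Apply the last inequality with $q=\beta_t^1$ on this event and with $q=\beta_t^0$ on its complement. Assertions 1 and 3 of Theorem 1 give
$$
c_j^n=\alpha\,c_j^Q+(1-\alpha)\,c_j^\varnothing+o(1),\qquad j=0,\dots,r. \tag{9}
$$
The number $\alpha$ is the same for all agents. The error is uniform over relay strategies and optimal decoders.

We show by backward induction on $j$ that, if relays $1,\dots,j-1$ forward $M$ unchanged, then $\alpha=1-o(1)$ uniformly over equilibria of the remaining game.

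For $j=r+1$, assertion 2 gives $c_1^n=c_1^Q+o(1)$. Since $c_1^Q<c_1^\varnothing$, the claim follows from (9). For $j\le r$, relay $j$ can forward and, by the induction hypothesis, obtain $c_j^Q+o(1)$. Its equilibrium cost is no larger. By (9),
$$
(1-\alpha)(c_j^\varnothing-c_j^Q)\le o(1),
$$
which proves the claim.

Taking $j=1$ shows that every outcome in $\mathbb A(\sigma)$ has $c_0^n=c_0^Q+o(1)$. This proves the upper bound in (7).

### B. Converse Proof

Fix $\sigma$ and an outcome in $\mathbb A(\sigma)$. As in [4], let $T$ be independent and uniform on $[n]$, and let $Z^{-T}$ be $Z^n$ with $Z_T$ removed. Put
$$
W=(O,K,Z^{-T},T),\qquad (U,Z,V)=(U_T,Z_T,V_T).
$$
Then $W-U-Z$ and $U-(W,Z)-V$ are Markov chains, and the posterior given $(W,Z)$ is $\beta_T$. We obtain a scheme whose costs are the long-run costs. For every link $j$,
$$
nR_j\ge I(U^n;O|Z^n,K)\ge\sum_tI(U_t;O,K,Z^{-t}|Z_t)=nI(U;W|Z).
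$$

Relay $j$ can deviate to a constant message. Whatever the later relays do, $O$ is then independent of $(U^n,Y)$, and relay $j$ pays $c_j^\varnothing$. Hence $c_j^n\le c_j^\varnothing$ in equilibrium. The scheme is feasible in (6), which proves the lower bound in (7). This argument needs no assumption on $I(U;Z)$ or $\kappa_n$.

### C. Equality of the Bounds

Suppose some scheme $Q^\circ$ has $\mathbb Ec_j<c_j^\varnothing$ for all $j\in[r]$. Given a scheme $Q$ feasible in (6), mix $Q$, $Q^\circ$ and the silent scheme with weights
$$
1-\epsilon-\epsilon^2,\qquad\epsilon^2,\qquad\epsilon. \tag{10}
$$
For small $\epsilon$, all inequalities in (6) become strict. Under (C) the mixture is a strict scheme, which proves (b).

For (a), condition (F) excludes only finitely many hyperplanes of costs $c_d$. The next two lemmas deal with ties of the decoder and of the relays.

**Lemma 5.** *Let $\mathcal V$ be finite. For almost every $c_d$, every scheme can be approximated, in rate and in the law of $(U,V)$, by schemes with unique best responses.*

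*Proof.* For nonempty $\mathcal S\subseteq\mathcal U$, let $\mathcal K_{\mathcal S}$ be the polytope of matrices
$$
k(u,v)=\sum_zP(z|u)f(v|z),\qquad u\in\mathcal S,\ v\in\mathcal V,
$$
where $f$ ranges over kernels from $\mathcal Z$ to $\mathcal V$. Write $x\circ c$ for the matrix $(x_uc(u,v))_{u\in\mathcal S,v\in\mathcal V}$. Suppose the belief before observing $Z$ is $x$, with support $\mathcal S$. The optimal kernels correspond to the face of $\mathcal K_{\mathcal S}$ that minimizes the linear form $x\circ c_d$. If $E$ is the direction space of this face, then $x\circ c_d\in E^\perp$.

For each of the finitely many pairs $(\mathcal S,E)$, consider the smooth map
$$
(0,\infty)^{\mathcal S}\times E^\perp\to\mathbb R^{\mathcal S\times\mathcal V},\qquad(x,g)\mapsto x^{-1}\circ g,
$$
where $x^{-1}$ is the coordinatewise inverse. At a preimage of $c$, its derivative is $(y,h)\mapsto x^{-1}\circ(h-y\circ c)$. By Sard's theorem, almost every $c_d$ restricts to a regular value of all these maps.

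For such $c_d$, whenever $x\circ c_d\in E^\perp$, the forms $y\circ c_d$ restrict to all linear forms on $E$. Each vertex $k$ of the optimal face is thus the unique minimizer on that face of some form $y\circ c_d$. For small $\theta>0$, it is then the unique minimizer of $(x+\theta y)\circ c_d$ on $\mathcal K_{\mathcal S}$. At the normalization of $x+\theta y$, the best response is unique for each $z$ of positive probability, because changing the action at such a $z$ changes $k$.

Now take any scheme. Split each symbol $w$ at random, independently of $U$, so that its matrix $k_w$ is a vertex of its optimal face. This preserves the rate and the law of $(U,V)$. Perturb each posterior $x_w=Q_{U|W}(\cdot|w)$ to $x'_w$ as above, and give it weight $(1-\epsilon)Q(w)$. Add one symbol of weight $\epsilon$ and posterior
$$
x^*=\frac1\epsilon\Big(P_U-(1-\epsilon)\sum_wQ(w)x'_w\Big).
$$
As $\theta\to0$ with $\epsilon$ fixed, $x^*\to P_U$. Hence $x^*$ is eventually a distribution, with unique best responses by (F). The new posteriors average to $P_U$, so they define a scheme. Let $\theta\to0$ and then $\epsilon\to0$. ∎

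**Lemma 6.** *Let $\mathcal V$ be finite. For almost every $(c_1,\dots,c_r,c_d)$, one of the following holds:*

- *some scheme has $\mathbb Ec_j<c_j^\varnothing$ for all $j\in[r]$;*
- *every scheme with $\mathbb Ec_j\le c_j^\varnothing$ for all $j\in[r]$ has the same law of $(U,V)$ as the silent scheme.*

*Proof.* Fix $c_d$ satisfying (F). By Remark 2, the differences between the law of $(U,V)$ under a scheme and under silence form a polytope $\mathcal D$. For almost every $(c_1,\dots,c_r)$, the following holds for the linear span $E$ of each face: any set of at most $\dim E$ of the restrictions $c_j|_E$ is linearly independent.

Suppose the second alternative fails. Then some nonzero $D\in\mathcal D$ has $c_j\cdot D\le0$ for all $j$. Take the face containing $D$ in its relative interior, with span $E$. The restrictions $c_j|_E$ that vanish at $D$ do not span the dual of $E$. They are therefore fewer than $\dim E$, and independent. Choose $e\in E$ on which they are all negative. For small $\theta>0$, every $c_j$ is negative on $D+\theta e$, and a positive multiple of this vector lies in the face. This gives the first alternative.

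The set of costs for which both alternatives fail is semialgebraic, hence measurable, and Fubini's theorem concludes. ∎

In the first alternative of Lemma 6, the mixture (10) and Lemma 5 give $\Gamma_{\rm strict}=\Gamma_{\rm veto}$. In the second, the converse proof shows that every equilibrium has encoder cost $c_0^\varnothing$, which is also the value of (6). In both cases (8) follows. ∎

## V. Persuasion with a Short Key

In this section there is one relay, $Z$ is constant, and (C) holds. If $v(p)$ denotes the best response at $p$, the functions $\varphi_j(p)=c_j(p,v(p))$ are continuous.

Let $\Omega$ be the compact set of distributions of beliefs with mean $P_U$. For $\Theta\in\Delta(\Omega)$, draw $\rho\sim\Theta$ and then i.i.d. beliefs $X_1,X_2,\dots$ from $\rho$. For a finite probability vector $\lambda$, define
$$
\Phi_j(\Theta,\lambda)=\mathbb E\,\varphi_j\Big(\sum_i\lambda_iX_i\Big),\qquad
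\Phi_j(\Theta)=\mathbb E\,\varphi_j(X_1).
$$
Put $I(\Theta)=H(P_U)-\mathbb EH(X_1)$, where $H(X_1)$ is the entropy of the distribution $X_1$. Define
$$
\Gamma_{\rm pool}(R)=\min\big\{\Phi_0(\Theta):\ I(\Theta)\le R,\quad\Phi_1(\Theta,\lambda)\ge\Phi_1(\Theta)\ \ \forall\lambda\big\}. \tag{11}
$$
The minimum exists by compactness, since silence is feasible. The affine domination condition of [5] forbids profitable pooling of any tuple of beliefs in the support. The constraint in (11) forbids it only on average over independent draws.

We use the following strict feasibility condition.

- **(S)** There is $\Theta^\circ$ such that, for every $\delta\in(0,1)$,
$$
\inf\{\Phi_1(\Theta^\circ,\lambda):\max_i\lambda_i\le1-\delta\}>\Phi_1(\Theta^\circ).
$$

**Theorem 3.** *Assume $r=1$, constant $Z$ and (C).*

1. *If $\kappa_n\to\infty$ and (S) holds, then $\limsup_n\overline\Gamma^n\le\Gamma_{\rm pool}(R)$.*
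2. *If $\kappa_n-\log n\to-\infty$, then $\liminf_n\underline\Gamma^n\ge\Gamma_{\rm pool}(R)$.*

*When both sets of hypotheses hold, $\underline\Gamma^n$ and $\overline\Gamma^n$ converge to $\Gamma_{\rm pool}(R)$.*

**Remark 3.** Condition (S) holds if $\varphi_1$ is strictly concave on a segment with midpoint $P_U$. Take the two endpoints with equal probabilities, and parametrize the segment by $a\in[0,1]$. The excess of $\varphi_1$ over its chord is at least a positive constant times $a(1-a)$. The pooled belief satisfies $\mathbb E[a(1-a)]=(1-\sum_i\lambda_i^2)/4\ge\delta/4$.

### A. Achievability of Theorem 3

Mix an optimizer of (11), $\Theta^\circ$ and silence with the weights (10). The resulting $\Theta$ is feasible and has $I(\Theta)<R$. Fix $\delta\in(0,1)$. There is $\eta>0$ such that
$$
\Phi_1(\Theta,\lambda)\ge\Phi_1(\Theta)+\eta\,\mathbf 1\{\max_i\lambda_i\le1-\delta\}\quad\text{for all }\lambda. \tag{12}
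$$

Fix $\zeta>0$. There is a finite list of finitely supported elements of $\Omega$ whose uniform mixture $\Theta'$ satisfies
$$
I(\Theta')<R,\qquad|\Phi_j(\Theta',\lambda)-\Phi_j(\Theta,\lambda)|\le\zeta\quad\text{for all }\lambda\text{ and }j=0,1.
$$
Indeed, finitely supported elements are dense in $\Omega$, as one sees by taking conditional means on fine partitions. Also, coupling the beliefs $X_i$ separately shows that $\mathbb E\varphi_j(\sum_i\lambda_iX_i)$ is continuous in $\rho$ for the Wasserstein distance, uniformly in $\lambda$.

Assign the elements of the list cyclically to the coordinates, and call them $\rho_t$. Put $N=2^{\lfloor nR\rfloor}$. For each message $m$, key $k$ and coordinate $t$, draw $x_{m,k,t}\sim\rho_t$ independently.

Under the ideal law, $(M,K)$ is uniform and the $U_t$ are conditionally independent with laws $x_{M,K,t}$. The actual encoder draws $M$ from its ideal conditional law given $(U^n,K)$. Since $I(\Theta')<R$, Lemma 2 applied for each key shows that the expected distance between the two laws tends to zero.

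Under the ideal law, $K$ is independent of $(M,O)$. If the posterior of $M$ given $O$ is $\pi$, the conditional cost of agent $j$ is
$$
F_j(\pi)=\frac1{n2^{\kappa_n}}\sum_{k,t}\varphi_j\Big(\sum_m\pi_mx_{m,k,t}\Big).
$$
Its expectation over codebooks is $\Phi_j(\Theta',\pi)+O(1/n)$. Approximate $\varphi_j$ uniformly by Lipschitz functions and apply Lemma 3 with $B=n2^{\kappa_n}$. Since $(\log N)/B\le R2^{-\kappa_n}\to0$,
$$
\mathbb E\sup_\pi|F_j(\pi)-\Phi_j(\Theta',\pi)|\to0.
$$

Fix codebooks for which all these errors vanish. By Lemma 1 and uniform continuity, every garbling satisfies
$$
|c_j^n-\mathbb E\,\Phi_j(\Theta,\pi_O)|\le\zeta+o(1),
$$
where $\pi_O$ and its distribution are computed under the ideal law.

Forwarding costs the relay at most $\Phi_1(\Theta)+\zeta+o(1)$. By (12), every best response of the relay therefore has
$$
\mathbb P\big(\max_m\pi_O(m)\le1-\delta\big)\le\frac{2\zeta+o(1)}\eta.
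$$
If $\pi_m>1-\delta$, then $\|\sum_i\pi_iX_i-X_m\|\le2\delta$. In that case $|\Phi_0(\Theta,\pi)-\Phi_0(\Theta)|$ is at most the modulus of continuity of $\varphi_0$ at $2\delta$. Let $n\to\infty$, and then let $\zeta$, $\delta$ and $\epsilon$ tend to zero in that order. This proves assertion 1.

### B. Converse Proof

For each $n$, fix an encoder and an equilibrium outcome, with received message $O$.

First, no further garbling of $O$ lowers the relay's cost, even if its alphabet is larger than $\mathcal M_2$. A garbling is described by posteriors on $O$ and weights that average them to $P_O$. For fixed posteriors, the relay's cost is linear in the weights. This linear program has $|\mathcal M_2|$ equality constraints, so some optimal solution uses at most $|\mathcal M_2|$ posteriors. The relay could have implemented that solution.

Since $2^{\kappa_n}=o(n)$, we can choose $\epsilon_n\to0$ with $2^{\kappa_n}\log(3/\epsilon_n)=o(n)$. Take an $\epsilon_n$-net of the distributions on keys with at most $(3/\epsilon_n)^{2^{\kappa_n}}$ points. Let $C$ be the net point nearest to $P_{K|O}(\cdot|O)$. Then
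$$
H(C)=o(n),\qquad\|P_{K|O}(\cdot|O)-P_{K|C}(\cdot|C)\|\le2\epsilon_n. \tag{13}
$$

Fix $\lambda\in\Delta([L])$ and consider the following garbling. Draw $J\sim\lambda$ and set $O_J=O$. Draw the other $O_i$ independently from $P_{O|C}$. Send $(O_1,\dots,O_L)$.

Compare this with the law in which the other $O_i$ are drawn from $P_{O|CK}$. By (13), the distance between the two joint laws is at most
$$
L\,\mathbb E\|P_{O|CK}-P_{O|C}\|=L\,\mathbb E\|P_{K|O}-P_{K|C}\|\le2L\epsilon_n.
$$
Under the comparison law, given $(C,K)$, the $O_i$ are i.i.d. and independent of $J$. The decoder's belief about $U_t$ is then
$$
\sum_i\lambda_iP_{U_t|OK}(\cdot|O_i,K).
$$

Let $T$ be independent and uniform on $[n]$. Let $\rho$ be the conditional law of the equilibrium belief $\beta_T$ given $(C,K,T)$, and let $\Theta_n$ be the law of $\rho$. The functionals $\Phi_j$ and $I$ remain defined when $\rho\notin\Omega$. We have $\Phi_j(\Theta_n)=c_j^n$, and $I(\Theta_n)\le R$ by Section IV-B. The garbling above is not profitable, so Lemma 1 gives
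$$
\Phi_1(\Theta_n,\lambda)\ge\Phi_1(\Theta_n)-o(1).
$$

The mean of $\rho$ is the law of $U_T$ given $(C,K,T)$. Its expected relative entropy with respect to $P_U$ is
$$
\frac1n\sum_tI(U_t;C,K)\le\frac1nI(U^n;C|K)\le\frac{H(C)}n\to0.
$$
Every weak limit point of $(\Theta_n)$ is therefore supported on $\Omega$ and feasible in (11). Compactness and continuity of $\Phi_0$ prove assertion 2. ∎

## VI. Binary Examples

**A relay that suppresses all useful information.** Take the binary source of [1], with $P(u_1)=0.4$, and its common cost table for the encoder and decoder:

| $c_0=c_d$ | $v_0$ | $v_1$ |
|---|---|---|
| $u_0$ | 9 | 0 |
| $u_1$ | 4 | 10 |

The decoder prefers $v_0$ when its belief in $u_1$ exceeds $0.6$. Let the relay pay $1$ for the default action $v_1$ and $0$ for $v_0$, and let $R>1$.

For $n=1$, without side information or key, no equilibrium posterior exceeds $0.6$. Otherwise the relay would gain by moving a little probability to that message from one that induces $v_1$. The encoder therefore pays $4$, as it does under silence.

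Now let the decoder have any informative side information with $P(u_1|z)<0.6$ for all $z$. Full revelation is a strict scheme, since it costs the relay $0.6<1$. It also minimizes the encoder's cost. By (7), the encoder's long-run cost converges to the full-information value $1.6$.

**Sharpness of the key threshold.** Let $U$ be uniform on $\{0,1\}$, $\mathcal V=[0,1]$, $r=1$ and $R\ge1$. Take
$$
c_0(u,v)=c_d(u,v)=(u-v)^2,\qquad c_1(u,v)=-\sin(3\pi v).
$$
The decoder reports its belief $p$ in $U=1$. Thus $\varphi_0(p)=p(1-p)$ and $\varphi_1(p)=-\sin(3\pi p)$. Condition (C) holds, and (S) holds by Remark 3.

Without side information, the relay pays $1$ under silence and $0$ under full revelation. Hence Theorem 2(b) applies to long keys, with $\Gamma_{\rm veto}(R)=0$.

In (11), zero encoder cost would require full revelation. But pooling two independent fully revealing beliefs with weights $(1/4,3/4)$ gives the relay cost $-\sqrt2/4<0$. Since the minimum in (11) is attained, $\Gamma_{\rm pool}(R)>0$. For every equilibrium selection, the encoder's optimal cost therefore converges to
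$$
\begin{cases}
\Gamma_{\rm pool}(R)>0,&\text{if }\kappa_n\to\infty\text{ and }\kappa_n-\log n\to-\infty,\\[2pt]
0,&\text{if }\kappa_n-\log n\to+\infty.
\end{cases}
$$

Finally, remove the key and let $Z$ be the output of a binary symmetric channel with input $U$ and crossover probability $\gamma$. For $1/3<\gamma<1/2$, silence has positive cost for the relay, and Theorem 2(b) gives the limit $0$. At $\gamma=1/2$, the side information is useless, and Theorem 3 bounds the limit inferior from below by $\Gamma_{\rm pool}(R)>0$. The long-run cost is thus discontinuous at independence.
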